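# Anytime Multi-Agent Bandits with $B$ Recommendations in Total

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that play the same stochastic bandit with $K\ge N$ arms and do not know the horizon. The LCC-UCB algorithm of Agarwal, Aggarwal and Azizzadenesheli gives each agent regret $\tilde O(\sqrt{(K/N+N)t})$ at every time $t$, using $O(N\log t)$ broadcasts of an arm index. We determine how far this can be improved. If the whole network may make only $B$ broadcasts of $O(\log K)$ bits in its lifetime, the best regret that can be guaranteed at all times, apart from a start-up cost, is
$$\tilde\Theta\Big(\sqrt{\big(K/N+K^{2/(B+2)}\big)\,t}\Big).$$
Thus two arm indices in total recover the guarantee of LCC-UCB, and one in general does not. With $N=K^a$ agents and $0<a<1$, exactly $\lceil 2a/(1-a)\rceil$ broadcasts are needed for the centralized rate. The lower bound allows agents to signal through silence and timing. The algorithm extends to any connected graph, where each agent transmits at most $B$ times and the diameter affects only the start-up cost.

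## I. Introduction

Suppose that $N$ servers recommend items from one catalogue of $K$ items, and that the service has no planned end. A server learning alone has worst-case regret of order $\sqrt{Kt}$ after $t$ steps. Pooling all observations lowers this to $\sqrt{Kt/N}$. We ask how much of this gain survives when the servers almost never speak.

Agarwal et al. (2021) gave an answer with LCC-UCB. It divides the arms among the agents, and every agent announces its most played arm after each of a sequence of doubling epochs. Its regret is $\tilde O(\sqrt{(K/N+N)t})$. The horizon is used only to stop, so the guarantee holds at every $t$. Those authors observe that DEMAB (Wang et al., 2020), whose communication does not grow with a known horizon, also needs logarithmically many messages when the horizon is unknown.

We show that finitely many messages suffice, and we find what each one is worth. With $B$ broadcasts, counted over all agents and all time, the effective number of arms is
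$$K_B:=K/N+K^{2/(B+2)}.$$
The second term is $K,K^{2/3},K^{1/2},K^{2/5},\dots$ for $B=0,1,2,3,\dots$. We give an algorithm, LCC-AUCTION, with regret $\tilde O(\sqrt{K_Bt})$ for all $t\ge N^2$. The first epoch of LCC-UCB is already longer than $N^2$. We also prove that no protocol improves on $K_B$ by more than logarithmic factors.

The exponent has a short informal explanation. Let the target regret be $\sqrt{\kappa t}$. Suppose that at time $s$ one agent discovers that nearly all arms are suboptimal by $\epsilon=\sqrt{\kappa/s}$. Any other agent could find the good arms alone at a regret of $K/\epsilon$, but it can afford this only from time $(K/\kappa)^2s$. Recommendations must cover the interval in between. One made at time $s'$ is accurate to about $1/\sqrt{s'}$, so it serves until time $\kappa s'$. Hence we need $\kappa^B\ge(K/\kappa)^2$.

## II. Related Works

Dividing the arms among agents and exchanging only indices goes back to Sankararaman et al. (2019) and Chawla et al. (2020). The closest work to ours is Agarwal et al. (2021), who obtained worst-case $\sqrt t$ regret in this way. In all three papers the number of messages grows without bound.

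Wang et al. (2020) attain near-centralized regret for a known horizon by sending $O(N\log(NK))$ numbers. They also prove that $\Omega(N)$ point-to-point packets are necessary. This is consistent with our result, since one broadcast reaches $N-1$ agents, but it does not separate one broadcast from many. Yang et al. (2023) use $O(KN\log(1/\Delta))$ messages, where $\Delta$ is the smallest gap. That count is unbounded over instances. Barnea et al. (2025) obtain individual regret $\tilde O(\sqrt{KT/N}+K)$ on any connected graph, with $O(\log T)$ communication rounds and messages of $O(K\log N)$ bits. These works also give gap-dependent guarantees, which we do not pursue.

Tao et al. (2019) and Karpov and Zhang (2024) prove lower bounds on rounds, for best arm identification and for gap-dependent regret respectively. In a round, all agents exchange data. We count individual messages, which may be sent at any moment. We know of no earlier bound, upper or lower, that determines the anytime regret under such a limit.

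Several of our tools are borrowed. We use phased elimination (Auer and Ortner, 2010), random allocation of arms (Hillel et al., 2013; Wang et al., 2020), and random subsets of growing size (Katz-Samuels and Jamieson, 2020). Letting the best candidate speak first is the timer method of Bletsas et al. (2006). Our nested hard instances resemble those of Tao et al. (2019), and Huang et al. (2026) also track which arms are pulled beyond a threshold. Lemma 5 is an elementary relative of the distributed data processing inequalities of Zhang et al. (2013) and Braverman et al. (2016).

## III. Problem Formulation

There are $K\ge2$ arms and $N\le K$ agents, and $[K]=\{1,\dots,K\}$. Arm $i$ has a 1-sub-Gaussian reward distribution with mean $\mu_i\in[0,1]$. Rewards are independent across agents and pulls. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. At step $s$, agent $n$ plays an arm $i_n(s)$ and sees only its own reward. Its regret is
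$$R_n(t)=\mathbb E\sum_{s\le t}\Delta_{i_n(s)}.$$

After any step, an agent may broadcast a message of $m$ bits. Every agent receives the message and the sender's identity before the next step. A *$B$-broadcast protocol* makes at most $B$ broadcasts in total on every run, and it is not given a horizon.

Agents have a common clock, private random seeds, and a common seed drawn before play. Silence is free. Unlike LCC-UCB, our algorithm uses the common seed and chooses when to speak from the data. The lower bound allows both. The notation $\tilde O$ hides powers of $\log(Kt)$.

We use two published facts about a single agent with horizon $s$.

* MOSS (Audibert and Bubeck, 2009) has regret at most $39\sqrt{Ks}+\sum_i\Delta_i$ (Lattimore and Szepesvári, 2020, Theorem 9.1). Since regret is also at most $s$, it is at most $40\sqrt{Ks}$.
* For $s\ge K-1$, every policy has regret at least $\sqrt{(K-1)s}/27$ on some unit-variance Gaussian instance with means in $[0,1]$ (ibid., Theorem 15.2).

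## IV. LCC-AUCTION Algorithm

Let $\ell=\lceil\log_2K\rceil$. We may assume $B\le2\ell$, since replacing a larger $B$ by $2\ell$ changes $K_B$ by at most a factor of two. Let $h\ge6$ be the least integer with $k:=4^h\ge K_B$. Then $k=O(K_B)$.

The agents first relabel the arms by a common uniformly random permutation. In the new labels, define
$$\mathcal S_n=\{(n-1)k+1,\dots,nk\}\cap[K],\qquad \mathcal A_b=[\min\{K,k2^{hb}\}]\quad(0\le b\le B).$$
The blocks $\mathcal S_n$ cover $[K]$. Also $\mathcal A_B=[K]$, because $k2^{hB}=k^{(B+2)/2}\ge K$.

All agents know the number $b$ of broadcasts so far and the latest recommended arm $z$. Initially $b=0$ and $z=1$. The *pool* is $\mathcal P=\mathcal A_b\cup\{z\}$. An agent bids for the right to speak when its block contains an arm clearly better than the pool.

The bids must be comparable to accuracy about $1/\sqrt t$. However, the best mean among $k$ nearly tied arms is hard to estimate that well. We therefore compare bids with a *penalized* maximum over the pool. Because the labels are random, only $O(\ell^2)$ arms can nearly attain this maximum.

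For epochs $j=0,1,\dots$, put
$$\epsilon_j=2^{-j},\quad L_j=\lceil3\ln(K(j+2))\rceil,\quad T_j=32\ell^2kL_j4^j,\quad U_j=T_j+20\ell\sqrt k\,N.$$
In epoch $j$, to *measure an arm at scale $r$* is to average $2L_j4^r$ fresh pulls of it.

The main part of epoch $j$ has $U_j$ steps. If there was a broadcast in one of the preceding $h-1$ epochs, every agent plays $z$ throughout. Otherwise $j$ is a *search epoch*, and each agent runs Algorithm 1.

**Algorithm 1: search epoch $j$ at agent $n$.**

1. *Screening.* Set $\mathcal X=\mathcal P\cup\mathcal S_n$. For $r=0,\dots,j$, measure each $i\in\mathcal X$ at scale $r$, call the result $\hat\mu_i$, and then delete from $\mathcal X$ every arm with
$$\hat\mu_i<\max_{i'\in\mathcal X}\hat\mu_{i'}-2\epsilon_r-30\ell\epsilon_j.$$

2. *Shortlists.* Set $w_z=0$, and $w_i=5\epsilon_j\lceil\log_2i\rceil$ for $i\in\mathcal P\setminus\{z\}$. Using the last measurements, form
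$$\mathcal C=\Big\{i\in\mathcal P\cap\mathcal X:\ \hat\mu_i-w_i\ge\max_{i'\in\mathcal P\cap\mathcal X}(\hat\mu_{i'}-w_{i'})-2\epsilon_j\Big\},$$
$$\mathcal F=\Big\{i\in\mathcal S_n\cap\mathcal X:\ \hat\mu_i>\max_{i'\in\mathcal P\cap\mathcal X}\hat\mu_{i'}+2\epsilon_j\Big\}.$$

3. *Bid.* If $\mathcal F\ne\emptyset$, measure each $i\in\mathcal C\cup\mathcal F$ at scale $j+h$ and call the result $\tilde\mu_i$. Let $x_n$ maximize $\tilde\mu_i$ over $\mathcal F$, and set
$$\beta_n=\tilde\mu_{x_n}-\max_{i\in\mathcal C}(\tilde\mu_i-w_i).$$

4. *Auction.* Play any arm of $\mathcal X$ for the rest of the epoch. After the first $T_j$ steps, one step is assigned to each pair $(p,n')$ with $p=30\ell\sqrt k,\dots,11\ell\sqrt k$ and $n'\in[N]$, in decreasing order of $p$. Broadcast $x_n$ at step $(\lfloor\beta_n/\epsilon_{j+h}\rfloor,n)$ if this step exists, $b<B$, and nobody has spoken in this epoch. After a broadcast, all agents update $z$ and increase $b$ by one.

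If $\mathcal P\cap\mathcal X$ becomes empty, or Steps 1–3 are unfinished after $T_j$ pulls, the agent goes to Step 4 without a bid.

A rare estimation error can waste a broadcast permanently, so we add a *guard*. Before the main part of each epoch, each agent runs a fresh copy of MOSS on all arms for $M_j=\lceil U_j/K\rceil$ steps. We call this the *probe*, and write $\bar y$ for its average reward. During the main part, the agent tracks the running sum of $\bar y-y_s$, where $y_s$ is its reward. If this sum exceeds
$$H_j=65\ell\sqrt K\,\epsilon_jU_j,$$
the guard fires. The agent then withdraws any bid and runs a fresh copy of MOSS on all arms until the epoch ends. It continues to update $b$ and $z$.

## V. Main Result

**Theorem 1.** *LCC-AUCTION makes at most $B$ broadcasts, each consisting of one arm index. For every instance, agent $n$ and time $t\ge1$,*
$$R_n(t)=O\Big(\log^2K\,\sqrt{K_B}\,\big(\sqrt{t\log(K\log 3t)}+N\big)\Big).$$

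**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $t_0\ge1$ be an integer, let $\kappa\ge1$, and put*
$$\Lambda=\big\lceil c_0(B+1)(m+\log_2(Kt_0))\big\rceil.$$
*Suppose a $B$-broadcast protocol with $m$-bit messages satisfies $R_1(t)\le\sqrt{\kappa t}$ for all $t_0\le t\le K^2t_0$, on every unit-variance Gaussian instance with means in $[0,1]$. Then*
$$\kappa\ge\frac{K^{2/(B+2)}}{2\Lambda^{12}}.$$

Theorem 2 constrains only agent 1. It holds even if all other agents explore without regard to their own regret.

**Corollary 1.** *Fix $c>0$. Suppose a $B$-broadcast protocol with $O(\log K)$-bit messages guarantees $R_n(t)\le\sqrt{\kappa t}\log^c(Kt)+K^c$ for all agents, times and instances, where $\kappa\ge1$. Then $\kappa\ge K_B/\mathrm{polylog}\,K$.*

*Proof.* Take $t_0=\lceil K^{2c}\rceil$. On $[t_0,K^2t_0]$, the guarantee is at most $\sqrt{\kappa't}$ with $\kappa'=\kappa\,\mathrm{polylog}\,K$. A single agent can simulate the network in $Nt$ steps, so the single-agent lower bound gives $\kappa'\ge(K-1)/(729N)$. If $B>2\ell$, then $K_B\le3K/N$ and we are done. Otherwise $\Lambda=O(\log^2K)$, and Theorem 2 supplies the second term of $K_B$. ∎

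These results have three consequences, each up to logarithmic factors in the regret and a start-up cost polynomial in $K$.

* Since $\sqrt K\le(K/N+N)/2$, two broadcasts attain the regret of LCC-UCB for every $N$. One broadcast does not when $N=\lceil K^a\rceil$ and $1/3<a<2/3$.
* For $N=\lceil K^a\rceil$ with fixed $0<a<1$, the rate $\sqrt{Kt/N}$ is attainable if and only if $B\ge2a/(1-a)$.
* For $N=K$, that rate takes $\Theta(\log K/\log\log K)$ broadcasts.

### A. Proof of Theorem 1

We first record what the random labels provide. An arm *beats* a set if its mean is strictly larger than every mean in the set.

**Lemma 1.** *With probability $1-O(1/K)$, fewer than $2\ell|\mathcal W|/|\mathcal V|$ arms of $\mathcal W$ beat $\mathcal V$, simultaneously for the following pairs $(\mathcal V,\mathcal W)$:*

* *$(\mathcal A_0,\ \mathcal A_0\cup\mathcal S_n)$ for $n\in[N]$;*
* *$([2^{r-1}],\ [\min\{K,2^r\}])$ for $1\le r\le\ell$;*
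* *$(\mathcal A_c,\ \mathcal A_b)$ for $0\le c<b\le B$.*

*Proof.* Order the arms by mean, breaking ties before relabeling. If $s$ arms of $\mathcal W$ beat $\mathcal V$, then the top $s$ arms of $\mathcal W$ all lie outside $\mathcal V$. Their positions in $\mathcal W$ are uniformly random, so this has probability at most $(1-|\mathcal V|/|\mathcal W|)^s$. For $s=\lceil2\ell|\mathcal W|/|\mathcal V|\rceil$, this is at most $e^{-2\ell}\le K^{-2}$. There are $O(K)$ pairs. ∎

Consider the *unguarded run*, which uses the same rewards but ignores all guards. Its main parts do not depend on the probes. Let $\mathcal G$ be the event that Lemma 1 holds and that, in this run:

* every measurement at scale $r$ has error at most $\epsilon_r$;
* for each agent and each epoch $j$, all partial sums of the reward noise in the main part have absolute value at most $\sqrt{2L_jU_j}$.

Each individual requirement in epoch $j$ fails with probability at most $2e^{-L_j}$, by the sub-Gaussian tail and maximal inequalities. An agent makes at most $K(j+2)$ measurements in that epoch. Summing over $N\le K$ agents and all $j$ gives $\Pr(\mathcal G^c)=O(1/K)$.

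The next two lemmas concern the unguarded run on $\mathcal G$. Fix a search epoch $j$ that starts in state $(b,z)$. Write
$$u=\max_{i\in\mathcal P}\mu_i,\qquad v_c=\max_{i\in\mathcal A_c}\mu_i,\qquad V=\max_{i\in\mathcal P}(\mu_i-w_i).$$
The value $V$ is the same for all agents, and $u-5\ell\epsilon_j\le V\le u$.

For $c<b$, let $j_c$ be the epoch of broadcast number $c+1$. The waiting rule gives $j_c\le j-h(b-c)$. We will maintain the invariant
$$\mu^*-u\le24\ell\epsilon_j,\qquad \mu^*-v_c\ge5\ell\epsilon_{j_c}\quad\text{for all }c<b.\tag{1}$$

**Lemma 2.** *Assume (1). Then screening deletes no arm with gap at most $30\ell\epsilon_j$, and $\mathcal C$ contains an arm attaining $V$. Steps 1–3 finish within $T_j$ pulls. The gaps of the arms an agent plays in the main part sum to at most $62\ell\epsilon_jU_j$.*

*Proof.* At scale $r$, every estimate is at most $\mu^*+\epsilon_r$. So an arm with gap at most $30\ell\epsilon_j$ is never deleted. In particular, the best arm of the pool survives. Comparing with it, any arm that survives scale $r$ satisfies
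$$\Delta_i\le4\epsilon_r+54\ell\epsilon_j.\tag{2}$$

Let $r(i)\le j$ be the last screening scale at which arm $i$ is measured. Suppose $\mu_i\le v_c$ for some $c<b$. Since $\epsilon_j\le\epsilon_{j_c}/64$, the invariant gives
$$\Delta_i\ge5\ell\epsilon_{j_c}>4\epsilon_{j_c}+54\ell\epsilon_j.$$
By (2), $r(i)\le j_c\le j-h(b-c)$. The bound $r(i)\le j-h(b-c)$ also holds trivially for $c=b$.

We now bound $\sum_i2^{r(i)}$ by splitting the arms into classes.

* At most $k2^{hb}$ arms of $\mathcal A_b$ have $\mu_i\le v_0$. They contribute at most $k2^j$.
* For $1\le c\le b$, Lemma 1 shows that at most $2\ell\,2^{h(b-c+1)}$ arms of $\mathcal A_b$ have $v_{c-1}<\mu_i\le v_c$. They contribute at most $2\ell\sqrt k\,2^j$.
* The arms of $\mathcal S_n\cup\{z\}$ contribute at most $(k+1)2^j$.

Using $b\le2\ell$ and $\sqrt k\le k/64$, we obtain
$$\sum_i2^{r(i)}\le4\ell^2k2^j.\tag{3}$$
Screening therefore takes at most $\sum_i3L_j4^{r(i)}\le12\ell^2kL_j4^j$ pulls.

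Next consider the shortlists. An arm attaining $V$ has gap at most $29\ell\epsilon_j$, so it survives. All final estimates have error at most $\epsilon_j$. Hence this arm belongs to $\mathcal C$, and every $i\in\mathcal C$ has $\mu_i-w_i\ge V-4\epsilon_j$.

Take $i\in\mathcal C\setminus\{1,z\}$ and let $r=\lceil\log_2i\rceil$. Every $i'\le2^{r-1}$ lies in the pool and has $w_{i'}\le w_i-5\epsilon_j$. Thus $\mu_i\ge\mu_{i'}+\epsilon_j$, so $i$ beats $[2^{r-1}]$. Lemma 1 gives $|\mathcal C|\le2+\ell(4\ell-1)$.

Every $i\in\mathcal F$ has $\mu_i>u\ge v_0$, so Lemma 1 also gives $|\mathcal F|\le4\ell-1$. Hence $|\mathcal C\cup\mathcal F|\le8\ell^2$, and Step 3 takes at most $16\ell^2kL_j4^j$ pulls. The total for Steps 1–3 is below $T_j$.

Finally, a screening pull at scale $r$ has gap at most $8\epsilon_r+54\ell\epsilon_j$. This follows from (2) for $r\ge1$ and is trivial for $r=0$. By (3), the terms $8\epsilon_r$ sum to at most $32L_j\sum_i2^{r(i)}\le4\epsilon_jT_j$. Every later pull has gap at most $58\ell\epsilon_j$, by (2). The claimed regret bound follows. ∎

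**Lemma 3.** *Assume (1). If nobody speaks in epoch $j$, then $\mu^*-u\le12\ell\epsilon_j$. If arm $x$ is broadcast, then $\mu^*-u\ge5\ell\epsilon_j$ and $\Delta_x\le5\epsilon_{j+h}$.*

*Proof.* Put $\eta=\epsilon_{j+h}\le\epsilon_j/64$. Since $\mathcal C$ contains an arm attaining $V$, every bid satisfies
$$|\beta_n-(\mu_{x_n}-V)|\le2\eta.\tag{4}$$
In particular $\beta_n\le30\ell\epsilon_j$. So a bid has an assigned step exactly when $\beta_n\ge11\ell\epsilon_j$.

Let agent $n^*$ have an optimal arm in its block. If $\mu^*-u>4\epsilon_j$, that arm lies in the agent's set $\mathcal F$, and therefore
$$\beta_{n^*}\ge\mu^*-V-2\eta.\tag{5}$$

Suppose $\mu^*-u>12\ell\epsilon_j$. Then $b<B$, because $\mathcal A_B=[K]$. By (5), agent $n^*$ has an assigned step, so somebody speaks. This proves the first claim.

Suppose $x$ is broadcast with bid $\beta$. By (4),
$$\mu^*-u\ge\mu_x-V-5\ell\epsilon_j\ge6\ell\epsilon_j-2\eta\ge5\ell\epsilon_j.$$
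Thus (5) applies. The order of the auction gives $\beta\ge\beta_{n^*}-\eta$. Combining this with (4) and (5) gives $\mu_x\ge\mu^*-5\eta$. ∎

The invariant now follows by induction. It is trivial for $j=0$. After a silent search epoch, the next epoch is a search epoch with the same pool, and $12\ell\epsilon_j=24\ell\epsilon_{j+1}$. After a broadcast, the next search epoch is $j+h$, and its pool contains an arm with gap at most $5\epsilon_{j+h}$. The new inequality in the second part of (1) holds because $v_b\le u$.

In a waiting epoch $j'$ with $j<j'<j+h$, the arm played has gap at most $5\epsilon_{j'}$. So on $\mathcal G$ the bound $62\ell\epsilon_jU_j$ holds in every epoch $j$ of the unguarded run. We now restore the guards.

**Lemma 4.** *Each agent's expected regret in epoch $j$ of LCC-AUCTION is $O(\ell\epsilon_jU_j)$.*

*Proof.* We use $\sqrt{L_jU_j}\le\epsilon_jU_j$ throughout. The probe costs at most $\min\{M_j,40\sqrt{KM_j}\}=O(\sqrt{U_j})$.

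Call a probe in epoch $j$ *valid* if $\bar y\le\mu^*+\sqrt{2L_j/M_j}$. This fails with probability at most $e^{-L_j}$. Let $\mathcal G'$ be the event that $\mathcal G$ holds and all probes are valid. Then $\Pr(\mathcal G'^c)=O(1/K)$. On $\mathcal G'$, each guard sum along the unguarded run is at most
$$62\ell\epsilon_jU_j+\sqrt{2KL_jU_j}+\sqrt{2L_jU_j}\le H_j.$$
So no guard ever fires, the two runs coincide, and the main part costs at most $62\ell\epsilon_jU_j$.

Fix the agent and epoch. Let $Z$ be the largest absolute partial sum of its noise in the main part of the actual run. Doob's inequality gives $\mathbb EZ\le2\sqrt{U_j}$. On every run, the sum of gaps until the guard fires or the epoch ends is at most
$$1+H_j+Z+U_j(\mu^*-\bar y)^+.$$
On $\mathcal G'^c$, the first three terms contribute $O(\ell\epsilon_jU_j)$ in expectation.

For the last term, let $\mathcal G''$ be defined as $\mathcal G'$ without the condition on this one probe. Then $\mathcal G''$ is independent of $\bar y$. The probe is valid whenever $\bar y<\mu^*$, so
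$$\mathbb E\big[\mathbf 1_{\mathcal G'^c}(\mu^*-\bar y)^+\big]=\Pr(\mathcal G''^c)\,\mathbb E(\mu^*-\bar y)^+\le O(1/K)\cdot41\sqrt{K/M_j}=O(U_j^{-1/2}).$$
The last term thus contributes $O(\sqrt{U_j})$.

Finally, the guard fires with probability $O(1/K)$. The copy of MOSS that follows has conditional expected regret at most $40\sqrt{KU_j}$. ∎

We can now prove Theorem 1. No two agents share an auction step, and nobody speaks once $b=B$. Hence the limit of $B$ broadcasts holds on every run.

Suppose $t$ lies in epoch $J\ge1$. Then $t\ge T_{J-1}\ge T_J/8$, so $L_J=O(\log(K\log3t))$. By Lemma 4,
$$R_n(t)=O\Big(\ell\sum_{j\le J}\epsilon_jU_j\Big)=O\big(\ell\epsilon_JT_J+\ell^2\sqrt kN\big)=O\big(\ell^2\sqrt{kL_Jt}+\ell^2\sqrt kN\big).$$
If $t$ lies in epoch 0, then $t\le2U_0$, and $R_n(t)\le t\le\sqrt{2tT_0}+40\ell\sqrt kN$. This proves Theorem 1. ∎

### B. Proof of Theorem 2

Round $\kappa$ up to an integer, which at most doubles it. Assume for contradiction that
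$$K\ge(\Lambda^{12}\kappa)^{(B+2)/2}.\tag{6}$$
We construct a random instance on which each of $B+1$ disjoint time windows is likely to contain a broadcast. All implied constants below are absolute, and $c_0$ is taken large enough.

For $1\le j\le B+1$, put
$$t_j=(\Lambda^8\kappa)^jt_0,\qquad g_j=\Lambda\sqrt{\kappa/t_j}.$$
Also put $T=t_{B+1}$ and $Q=(\Lambda^8\kappa)^{(B+2)/2}$. Direct calculation gives
$$g_j^2t_{j-1}=\Lambda^{-6},\qquad g_jt_j=\Lambda\sqrt{\kappa t_j},\qquad Qt_0g_1=\Lambda\sqrt{\kappa T}.\tag{7}$$
By (6), $T\le K^2t_0$, so the regret guarantee applies at every $t_j$.

Give the arms independent *levels* $\lambda_i\in\{0,\dots,B+1\}$, with
$$\Pr(\lambda_i\ge j\mid\lambda_i\ge j-1)=q_j,\qquad q_1=\frac1{\Lambda Q},\qquad q_j=\Lambda^{-2}\quad(2\le j\le B+1).$$
Set $\mu_i=g_1+\dots+g_{\lambda_i}$. Since $g_{j+1}\le g_j/2$, all means lie in $[0,2g_1]\subseteq[0,1]$. Call an arm *special* if its level is positive. By (6), the expected number of arms of level $B+1$ is at least $\Lambda^3$. So such an arm exists except with probability $e^{-\Lambda^3}$.

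A *transcript* lists the time, sender and content of each broadcast. Up to time $T$, the number of possible transcripts is at most
$$(1+2^mNT)^B\le e^\Lambda.\tag{8}$$
To *feed* a transcript to an agent is to run that agent alone, showing it the other agents' messages from the transcript. Strategies are extended arbitrarily to histories that cannot occur.

Our first lemma says that a short transcript cannot reveal a shift that is far too small for any one agent to detect.

**Lemma 5.** *Fix all seeds and let $t\le T$. Consider two environments in which each agent either has the same fixed table of rewards, or has independent unit-variance Gaussian rewards whose means differ between the environments by at most $d$. If $d^2t\le4\Lambda^{-6}$, the two laws $P,P'$ of the transcript up to time $t$ have total variation distance at most $5/\Lambda$.*

*Proof.* The transcript equals $\pi$ exactly when every agent, fed $\pi$, speaks and stays silent as $\pi$ prescribes. These events depend on different agents' rewards. Hence $P(\pi)=\prod_np_n$ and $P'(\pi)=\prod_np_n'$, where $p_n,p'_n$ are their probabilities.

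Consider one Gaussian agent fed $\pi$. Under either environment, the log-likelihood ratio of its observations against the other environment is $\sum_{s\le t}(d_s\xi_s+d_s^2/2)$. Here $|d_s|\le d$ is determined by the past, and the $\xi_s$ are independent standard Gaussians. By the Chernoff bound, this sum exceeds $\alpha:=\Lambda^{-2}$ with probability at most $\delta:=e^{-\Lambda^2/32}$. Therefore
$$p_n\le e^\alpha p_n'+\delta,\qquad 1-p_n'\le e^\alpha(1-p_n)+\delta.$$
Together these give
$$p_n'\ge p_n-2\alpha\min\{p_n,1-p_n\}-\delta\ge p_n-4\alpha p_n(1-p_n)-\delta.$$
This also holds for an agent with a fixed table, since then $p_n'=p_n$.

If $P(\pi)>0$, it follows that
$$\frac{P'(\pi)}{P(\pi)}\ge1-\sum_n\Big(4\alpha(1-p_n)+\frac\delta{p_n}\Big)\ge1-4\alpha\ln\frac1{P(\pi)}-\frac{N\delta}{P(\pi)}.$$
By (8), the entropy of $P$ is at most $\Lambda$. Since $N\le e^\Lambda$,
$$\sum_\pi(P(\pi)-P'(\pi))^+\le4\alpha\Lambda+e^{2\Lambda}\delta\le5/\Lambda.\qquad∎$$

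We next limit what agent 1 can find. Write the reward from its $s$-th pull of arm $i$ as $\mu_i+\xi_{i,s}$. Let $Y$ be the table of these rewards for all arms and all $s\le t_0$. Agent 1 *studies* an arm when it pulls that arm for the $(t_0+1)$-th time.

Call $Y$ *typical* if $|\sum_sY_{i,s}|\le\Lambda\sqrt{t_0}$ for every $i$. This fails with probability at most $2Ke^{-(\Lambda-1)^2/2}\le1/\Lambda$. For typical $Y$ and $0\le\mu\le2g_1$, (7) gives
$$\Big|\mu\sum_sY_{i,s}-t_0\mu^2/2\Big|\le2\Lambda^{-2}+2\Lambda^{-6}\le\tfrac12\ln2.$$
So the likelihoods of any two levels of an arm are within a factor of two. Given $Y$, the levels remain independent, and for typical $Y$,
$$\Pr(\lambda_i\ge j\mid Y,\ \lambda_i\ge j-1)\le2q_j.\tag{9}$$

**Lemma 6.** *With probability $1-O(1/\Lambda)$, agent 1 studies at most $2Q$ arms by time $T$, and fewer than $\Lambda$ of them are special.*

*Proof.* Feed agent 1 a fixed transcript $\pi$. Condition on a typical $Y$, on the seeds, and on $(\xi_{i,s})_{s>t_0}$. The run is then a deterministic procedure that consults $\lambda_i$ only once it studies arm $i$. By (9), each newly studied arm is special with conditional probability at most $2q_1$. So the probability that at least $\Lambda$ of the first $\lfloor2Q\rfloor$ studied arms are special is at most
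$$\binom{\lfloor2Q\rfloor}{\Lambda}(2q_1)^\Lambda\le(4/\Lambda)^\Lambda\le e^{-2\Lambda}.$$
The actual run is the run fed the actual transcript. Take a union bound over (8). Except with probability $O(1/\Lambda)$, fewer than $\Lambda$ of the first $\lfloor2Q\rfloor$ arms studied in the actual run are special.

If a special arm exists, each studied arm of level 0 costs regret at least $t_0g_1$. By (7) and Markov's inequality, at most $Q$ such arms are studied, except with probability $O(1/\Lambda)$. Since $Q+\Lambda-1<\lfloor2Q\rfloor$, the two events together imply the claim. ∎

**Lemma 7.** *For each $1\le j\le B+1$, the probability that nobody broadcasts during $(t_{j-1},t_j]$ is $O(1/\Lambda)$.*

*Proof.* Call an arm *promoted* if its level is at least $j$. Put $s_1=\lfloor2Q\rfloor$, and $s_j=\Lambda$ for $j\ge2$. Then $s_jq_j\le2/\Lambda$.

The *cut-off run* feeds agent 1 the transcript of the first $t_{j-1}$ steps, followed by silence until time $t_j$. Let $\mathcal E$ be the event that, in this run, agent 1

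* studies at most $s_j$ arms of level at least $j-1$, and
* spends at least half of its $t_j$ pulls on promoted arms.

*Step 1: a silent window almost implies $\mathcal E$.* The actual run has the first property with probability $1-O(1/\Lambda)$, by Lemma 6. If a promoted arm exists, failure of the second property costs regret at least $g_jt_j/2=\Lambda\sqrt{\kappa t_j}/2$. By Markov's inequality, the actual run also has the second property with probability $1-O(1/\Lambda)$. When the window is silent, the actual and cut-off runs agree. Hence
$$\Pr(\text{silent window})\le\Pr(\mathcal E)+O(1/\Lambda).$$

*Step 2: hide the promotions from the other agents.* Define truncated means
$$\mu_i'=g_1+\dots+g_{\min\{\lambda_i,j-1\}},$$
so that $0\le\mu_i-\mu_i'\le2g_j$. Let $\Pr'$ describe the system in which agents $2,\dots,N$ have means $\mu'$, while agent 1 keeps $\mu$.

Condition on the levels, the seeds, and all of agent 1's noise. Then $\mathcal E$ is a function of the transcript up to time $t_{j-1}$. By (7), Lemma 5 applies with $d=2g_j$. Thus
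$$\Pr(\mathcal E)\le{\Pr}'(\mathcal E)+5/\Lambda.$$

*Step 3: agent 1 does not find a promoted arm.* Under $\Pr'$, define a *shadow run* by rerunning the whole cut-off experiment with one change: for $s>t_0$, agent 1's $s$-th pull of arm $i$ returns $\mu'_i+\xi_{i,s}$.

The shadow run is determined by the seeds, the truncated levels $\min\{\lambda_i,j-1\}$, the table $Y$, the variables $(\xi_{i,s})_{s>t_0}$, and the other agents' noise. Condition on all of these, with $Y$ typical. The set of arms of level at least $j-1$ is then known. By (9), each arm is promoted with probability at most $2q_j$.

The cut-off and shadow runs make the same choices up to and including the first step at which agent 1 studies a promoted arm. So $\mathcal E$ implies one of two events.

* One of the first $s_j$ arms of level at least $j-1$ studied in the shadow run is promoted. This has probability at most $2q_js_j\le4/\Lambda$.
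* The shadow run spends at least half of its pulls on promoted arms. By Markov's inequality, this has probability at most $4q_j\le4/\Lambda$.

Adding the probability that $Y$ is not typical gives $\Pr'(\mathcal E)\le9/\Lambda$. The three steps prove the lemma. ∎

By Lemma 7, all $B+1$ windows contain a broadcast with probability at least $1-O((B+1)/\Lambda)$. This is positive when $c_0$ is large, which contradicts the limit of $B$ broadcasts. So (6) is false, and Theorem 2 follows. ∎

## VI. Extension to General Network Structures

Now let the agents be the vertices of a connected graph with known diameter $D$ and maximum degree $K_G$. A transmission reaches only the sender's neighbors. In this setting, the LCC-UCB-GRAPH algorithm of Agarwal et al. (2021) has regret $\tilde O(D^{3/2}\sqrt{(K/N+K_G)t})$, and each agent transmits $O(D\log t)$ times.

**Theorem 3.** *On every connected graph, there is a protocol in which each agent transmits an arm index at most $B$ times in its lifetime, and for all $n$ and $t$,*
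$$R_n(t)=\tilde O\big(\sqrt{K_B}\,(\sqrt t+N(D+1))\big).$$

*Proof.* Stretch each auction step into a slot of $D+1$ steps. The winner transmits at the start of its slot. Every other agent forwards the arm once, in the step after first hearing it, even if its own guard has fired. All agents are informed and all forwarding ends within the slot. So the winner is unique, and the state $(b,z)$ remains common. Each agent transmits once per recommendation. The proof of Theorem 1 now applies with $N(D+1)$ in place of $N$ in the definition of $U_j$. ∎

For $B=2\ell$ and $t\ge N^2(D+1)^2$, the regret is $\tilde O(\sqrt{Kt/N})$ on every connected graph. If $K\ge N^2$, two transmissions per agent already give this rate.

## VII. Conclusion

With an unknown horizon and $B$ short broadcasts in total, the optimal regret per agent is $\tilde\Theta(\sqrt{(K/N+K^{2/(B+2)})t})$, apart from a start-up cost. The $O(N\log t)$ recommendations of LCC-UCB can therefore be reduced to two, and in general no further.

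The result settles the exponents. We have not optimized the constants or logarithmic factors, and we report no experiments. The lower bound weakens polynomially with the message length, so it leaves open the trade-off for messages that contain long lists of arms. It also uses the regret guarantee at $B+1$ different times, and makes no claim about a single known horizon.
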